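\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{{\bf An approximate Birkhoff theorem for Latin squares and
planar 3-dimensional assignment problems with Monge layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fractional Latin square of order $n$ consists of $n$ doubly stochastic
matrices that add up to the all-ones matrix. Fractional Latin squares form the
linear relaxation of the planar 3-dimensional assignment problem P3AP, and
Birkhoff's theorem fails for them.

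Our main result is that every fractional Latin square can be rounded in
polynomial time to a Latin square in which every symbol occurs in every
rectangle as often as prescribed, up to an error of $O(\log^4 n)$. The rounding
allows us to determine how much Monge structure helps for the P3AP. On layered
Monge arrays with entries in $[0,M]$ the problem can be solved with additive
error $O(Mn\log^2n)$, whereas error $Mn^{1-\varepsilon}$ is NP-hard to achieve.
For the variant with $p$ layers we obtain error $O(Mp\log^2p)$ in time linear in
$n$ and polynomial in $p$. We also show that the bandwidth bound $4p-3$ of
\'Custi\'c, Klinz and Woeginger is tight for every $p$, which confirms their
conjecture.
\end{abstract}

\section{Introduction}\label{sec:intro}

Write $[n]=\{1,\ldots,n\}$ and let $J$ denote the all-ones matrix. Let
$C=(c_{ijk})$ be an $n\times n\times p$ cost array with $2\le p\le n$, and let
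$C_k$ be the matrix obtained by fixing the third index $k$. A feasible solution
of the {\em $p$-layer planar 3-dimensional assignment problem\/} $p$-P3AP
consists of $n\times n$ permutation matrices $P_1,\ldots,P_p$ with pairwise
disjoint supports. Its cost is $\sum_k\langle C_k,P_k\rangle$, and the minimum
cost is denoted by $\OPT$. For $p=n$ the feasible solutions are the Latin
squares of order $n$, and the problem is called P3AP.

The linear relaxation of the $p$-P3AP reads
\begin{align}
\LP=\min\ &\sum_{k=1}^p\langle C_k,X_k\rangle\notag\\
\textrm{s.t.}\ \ &X_1+\cdots+X_p\le J\quad\text{(entrywise)},\label{lp:1}\\
&X_1,\ldots,X_p\ \text{doubly stochastic}.\label{lp:2}
\end{align}
Solutions of \eqref{lp:1}--\eqref{lp:2} are called {\em fractional solutions},
and {\em fractional Latin squares\/} if $p=n$.

For a single layer the relaxation is exact by Birkhoff's theorem. For $p=n$ the
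polytope has far more vertices than there are Latin squares~\cite{LL14}, and
the P3AP is NP-hard on 0-1 arrays by a result of Frieze~\cite{F83}. On such
arrays $\OPT-\LP$ can be as large as $n^2/9$ (see Section~\ref{sec:hardness}),
which is the trivial bound up to a constant factor. Algorithms for random costs
were analysed by Frieze and Sorkin~\cite{FS15}. For the maximization version
with nonnegative entries, Kawase, Roy and Sanpui~\cite{KRS25} obtain the
approximation ratio $(1-1/e)/4$.
\smallskip

{\bf Monge-like cost arrays.}
Monge properties make many hard problems easy, among them the axial
3-dimensional assignment problem~\cite{BKR96}. \'Custi\'c, Klinz and
Woeginger~\cite{CKW14} asked whether they also help in the planar case.

\begin{definition}
The {\em mixed differences\/} and the {\em variation\/} of $C_k$ are
\[
w^k_{ab}=c_{a,b+1,k}+c_{a+1,b,k}-c_{a,b,k}-c_{a+1,b+1,k}
\quad (a,b\in[n-1]),\qquad V_k=\sum_{a,b}|w^k_{ab}|.
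\]
The array $C$ is a {\em layered Monge array\/} if all $w^k_{ab}$ are
nonnegative. The {\em range\/} of $C$ is $M=\max c_{ijk}-\min c_{ijk}$.
\end{definition}

The class of layered Monge arrays contains the Monge arrays and the distribution
arrays. On this class the sum that defines $V_k$ telescopes, so $V_k\le 2M$.

It is proved in~\cite{CKW14} that the P3AP is NP-hard on layered Monge arrays,
and that some optimal solution of the $p$-P3AP lies on the $4p-3$ central
diagonals. The second result leads to an exact algorithm with running time
$f(p)\,n$ for an exponentially growing function $f$. It gives no information
when $p$ is comparable to $n$. We are not aware of any earlier worst-case
guarantee that exploits Monge layers for the P3AP itself.
\smallskip

{\bf Results.}
For an $n\times n$ matrix $D=(d_{ij})$ and $0\le a,b\le n$ define the
{\em corner sums\/} and their maximum by
\[
D[a,b]=\sum_{i\le a}\sum_{j\le b}d_{ij},\qquad \|D\|=\max_{a,b}|D[a,b]|.
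\]
The sum of $D$ over a {\em rectangle}, that is, a product of two intervals, has
absolute value at most $4\|D\|$. Our main theorem says that in this norm
Birkhoff's theorem holds for Latin squares up to a polylogarithmic error. All
input data are rational, and all algorithms are deterministic.

\begin{theorem}\label{thm:main}
Given a fractional solution $(X_1,\ldots,X_p)$ and an arbitrary cost array $C$,
one can compute in polynomial time a feasible solution $(P_1,\ldots,P_p)$ such
that for every $k\in[p]$
\begin{itemize}
\item[(i)] $\|P_k-X_k\|=O(\log^4n)$,
\item[(ii)] $|\langle C_k,P_k-X_k\rangle|=O(V_k\log^2n)$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The matrices $X_k$ need not be dense or smooth, and different layers need not
resemble each other. The bound in (i) cannot be replaced by $o(\log n)$, since
$\|P-J/n\|=\Omega(\log n)$ for every permutation matrix $P$ by Schmidt's theorem
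on irregularities of distribution~\cite{S72}.

\begin{theorem}\label{thm:approx}
On layered Monge arrays of range $M$, a solution of the $p$-P3AP of cost at
most $\OPT+O(Mp\log^2p)$ can be computed in time linear in $n$ and polynomial in
$p$ and in the encoding length of an entry.
\end{theorem}

Here we assume random access to $C$. Theorem~\ref{thm:hard} provides nearly
matching lower bounds. Thus, unless $\mathrm P=\mathrm{NP}$, the best additive
error achievable in polynomial time for the P3AP on layered Monge arrays is
$Mn^{1\pm o(1)}$. The worst-case value of $\OPT-\LP$ on this class lies between
$\Omega(Mn)$ and $O(Mn\log^2n)$, compared with $\Theta(Mn^2)$ for general arrays.
\smallskip

{\bf Related work on rounding.}
The approximation of a single doubly stochastic measure by a permutation, with
small error on all rectangles, is studied by Maga~\cite{M26}. Garbe, Hancock,
Hladk\'y and Sharifzadeh~\cite{GHHS23} introduce limit objects for Latin squares
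and show that each of them is a limit of finite Latin squares. Their notion of
convergence does not see individual symbols. A continuous version of the
relaxation is investigated by Gladkov, Kolesnikov and Zimin~\cite{GKZ19}, who
solve it explicitly for the cost $xyz$.

Our proof uses two classical tools. The first is Hilton's theorem on outline
Latin squares~\cite{H80}. The second is the rounding method of Beck and
Fiala~\cite{BF81}, which we apply to dyadic rectangles as Beck did
in~\cite{B81}. We also use the idea of setting aside flexible pieces that later
remove an error, which is familiar from the absorbing method~\cite{RRS06}.
\medskip

{\bf Organization of the paper.}
Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:hardness}
contains the lower bounds. In Section~\ref{sec:struct} we prove
Theorem~\ref{thm:main}. There we also show that the bandwidth $4p-3$ is needed
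for every $p$, as was conjectured in~\cite{CKW14} for infinitely many $p$.
Section~\ref{sec:algorithm} presents the algorithm of Theorem~\ref{thm:approx}
and two further consequences.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic facts about Latin squares and rounding}

By an {\em entry\/} of a permutation matrix we mean a cell that contains a~1. A
cell is {\em filled\/} in a feasible solution if it is an entry of some layer.
Note that the corner sums of a doubly stochastic matrix are 1-Lipschitz in each
argument.

The next two lemmas are known. We include their short proofs.

\begin{lemma}[Hilton~\cite{H80}]\label{lem:hilton}
Let $[n]$ be partitioned into blocks. Let $R_1,\ldots,R_n$ be $n\times n$
permutation matrices that together have exactly $|I|\,|I'|$ entries in
$I\times I'$, counted with multiplicity, for all blocks $I,I'$. Then one can
compute in polynomial time a Latin square $(P_1,\ldots,P_n)$ such that $P_k$ and
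$R_k$ have equally many entries in $I\times I'$ for all $k,I,I'$.
\end{lemma}

\begin{proof}
Fix a block $I$. Join $k$ to the block $I'$ by one edge for each entry of $R_k$
in $I\times I'$. Then $k$ has degree $|I|$, and $I'$ can be split into $|I'|$
copies of degree $|I|$. By K\H{o}nig's theorem this bipartite multigraph
decomposes into $|I|$ perfect matchings. Give one of them to each row $i\in I$.

Now fix a block $I'$. Join row $i\in[n]$ to $k$ if the matching of row $i$ pairs
$k$ with a copy of $I'$. This bipartite graph is $|I'|$-regular. Decompose it
into perfect matchings and give one to each column $j\in I'$. Let $(i,j)$ be an
entry of $P_k$ if the matching of column $j$ pairs $i$ with $k$. Any two of the
indices $i,j,k$ then determine the third, and the block counts are preserved.
\end{proof}

A finite family of linear forms has {\em weight\/} $t>0$ if, for every variable,
the absolute values of its coefficients in these forms add up to at most $t$.

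\begin{lemma}[cf.\ Beck and Fiala~\cite{BF81}]\label{lem:bf}
Let $z$ be a vector with coordinates in $[0,1]$. Suppose that the coordinates
are partitioned into groups with integer sums, and that $r$ families of linear
forms of weights $t_1,\ldots,t_r$ are given. Then one can compute in polynomial
time a 0-1 vector $y$ with the same group sums such that
$|\varphi(y-z)|\le 2rt_i$ for every $i$ and every form $\varphi$ of the $i$-th
family.
\end{lemma}

\begin{proof}
Dividing the $i$-th family by $rt_i$ gives a single family of weight~1. Start
with $y=z$ and declare all forms active. Let $F$ always denote the set of
non-integral coordinates of $y$. Repeat the following while $F\ne\emptyset$.
Move $y$ to a vertex of the polytope defined by the bounds $0\le y\le1$, the
group sums, the equations $\varphi(y)=\varphi(z)$ for the active forms, and the
current values of the integral coordinates. Then deactivate every form whose
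coefficients on the new set $F$ have total absolute value at most~2. Such a form
changes by at most 2 afterwards.

Suppose that in some iteration $F$ stays nonempty and no form is deactivated.
Then fewer than $|F|/2$ forms are active. At most $|F|/2$ groups meet $F$,
because no group has exactly one non-integral coordinate. So fewer than $|F|$
equations involve $F$, which is impossible at a vertex. Hence every iteration
but the last deactivates a form.
\end{proof}

\subsection{Corner sums and Monge layers}

Summation by parts in both indices gives the following identity, which also
underlies the Koksma--Hlawka inequality.

\begin{observation}\label{obs:parts}
If all row and column sums of $D$ vanish, then
$\langle C_k,D\rangle=-\sum_{a,b}w^k_{ab}D[a,b]$. In particular, every
permutation matrix $P$ satisfies
\begin{equation}\label{eq:parts}
\langle C_k,P\rangle=\sum_ic_{iik}+
\sum_{a,b}w^k_{ab}\bigl(\min\{a,b\}-P[a,b]\bigr).
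\end{equation}
\end{observation}

\begin{definition}
A {\em test\/} is a linear form $\omega(D)=\sum_{a,b}\omega_{ab}D[a,b]$ with
$\sum_{a,b}|\omega_{ab}|\le1$. A feasible solution of the $p$-P3AP is
{\em banded\/} if all its filled cells $(i,j)$ satisfy $|i-j|\le2p-2$.
\end{definition}

Every test satisfies $|\omega(D)|\le\|D\|$. We will need the bandwidth theorem
of~\cite{CKW14} in algorithmic form, and therefore recall its proof.

\begin{lemma}[\'Custi\'c, Klinz and Woeginger~\cite{CKW14}]\label{lem:band}
On a layered Monge array, every feasible solution can be made banded in
polynomial time without increasing its cost.
\end{lemma}

\begin{proof}
Let $(i,j)$ be an entry of $P_k$ with $j-i>2p-2$; the other side is symmetric.
At least $j-i$ entries $(i',j')$ of $P_k$ satisfy $i'>i$ and $j'<j$. The cell
$(i,j')$ is filled for at most $p-1$ of them, and so is the cell $(i',j)$.
Choose one for which both cells are empty, and replace $(i,j),(i',j')$ by
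$(i,j'),(i',j)$. By the Monge property the cost does not increase. The sum of
$(i-j)^2$ over all filled cells decreases, so there are at most $pn^3$ steps.
\end{proof}

\section{Intractability results}\label{sec:hardness}

We start with a well-known fractional Latin square of order 3. Let $I_3$ be the
identity matrix and $A_3$ the permutation matrix of the anti-diagonal, and put
\begin{equation}\label{eq:three}
X_1=\tfrac12(I_3+A_3),\qquad X_2=\tfrac12(J-I_3),\qquad X_3=\tfrac12(J-A_3).
\end{equation}
Its support contains no Latin square. Indeed, if $P_1=I_3$, then $P_3$ is a
cyclic shift and meets $A_3$. If $P_1=A_3$, then $P_2$ is a transposition and
meets $I_3$. Hence the 0-1 array $B^*$ whose ones mark the zeros of
\eqref{eq:three} has $\LP=0$ and $\OPT\ge1$.

Now take a Latin square of order $r$, viewed as an $r\times r\times r$ 0-1
array. Replace each 1 by $B^*$ and each 0 by a $3\times3\times3$ array of ones.
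The result is a 0-1 array of order $n=3r$ with $\LP=0$ and $\OPT\ge n^2/9$. By
Theorem~\ref{thm:main} such a gap cannot occur on layered Monge arrays. A
linear gap can.

\begin{theorem}\label{thm:hard}
Consider the P3AP on layered Monge arrays of range $M$.
\begin{itemize}
\item[(i)] For every fixed $\varepsilon>0$ it is NP-hard to find a solution of
cost at most $\OPT+Mn^{1-\varepsilon}$.
\item[(ii)] For every multiple $n$ of $9$ there is an instance with $M\le243$
and $\OPT-\LP\ge n/9$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $B=(b_{ijk})$ be a 0-1 array of order $q\ge2$, and set $b_{ijk}=0$ if $i$ or
$j$ lies in $\{0,q+1\}$. As in~\cite{CKW14} we add a quadratic term. The
matrices $(b_{ijk}+(i-j)^2)_{0\le i,j\le q+1}$ are Monge, since all mixed
differences of $(i-j)^2$ equal~2.

Let $n=3rq$ and split $[n]$ into $3r$ consecutive blocks of length $q$. For each
$g\in\{r+1,\ldots,2r\}$ we create a group of $q$ layers. Let $\sigma(i)$ be
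$-1$, $0$ or $1$ according to whether $i$ lies before, in or after block $g$. In
these three cases let $\pi(i)$ be $0$, the position of $i$ in the block, or
$q+1$. The $k$-th layer of the group has the costs
\[
b_{\pi(i)\pi(j)k}+(\pi(i)-\pi(j))^2+q^4\,|\sigma(i)-\sigma(j)|.
\]
The remaining $2rq$ layers have cost zero. Since $\pi$ and $\sigma$ are
monotone, this is a nonnegative layered Monge array, and $M\le3q^4$. Put
$s=\sum_{i,j\in[q]}(i-j)^2$. We claim that
\begin{equation}\label{eq:copies}
\OPT=r\,(\OPT(B)+s).
\end{equation}

If a layer of group $g$ has an entry with $\sigma(i)\ne\sigma(j)$, then the
group pays at least $q^4\ge\OPT(B)+s$. Otherwise its layers form a Latin square
on the block $(g,g)$, and again it pays at least $\OPT(B)+s$.

Conversely, give group $g$ the block $(g,g)$, the blocks $(x,g-x)$ for $x<g$,
and the blocks $(x,3r+1+g-x)$ for $x>g$. Their coordinate sums are $2g$, $g$ and
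$3r+1+g$, so no block is given out twice. Fill $(g,g)$ with an optimal solution
for $B$. Fill the other blocks of the group, which cost nothing, with arbitrary
Latin squares on its layers. The empty cells form a regular bipartite graph and
can be distributed among the zero layers by K\H{o}nig's theorem. This
proves~\eqref{eq:copies}.

For (i) take $r=\lceil(9q^5)^{1/\varepsilon}\rceil$. Then
$Mn^{1-\varepsilon}<r$, so an approximate solution determines the integer
$\OPT(B)$, which is NP-hard to compute~\cite{F83}. For (ii) take $B=B^*$.
Placing \eqref{eq:three} in the blocks $(g,g)$ shows that
$\LP\le rs\le\OPT-r$.
\end{proof}

\section{The structure of fractional and optimal solutions}\label{sec:struct}

The proof of Theorem~\ref{thm:main} has two parts. First we round each layer to
a permutation matrix. These matrices may overlap, but the {\em sum of the errors
of all layers\/} is only polylogarithmic. Then we use duplicated entries to
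remove this total error exactly on a grid of polylogarithmic mesh, so that
Lemma~\ref{lem:hilton} applies.

\subsection{Rounding all layers with a small total error}

\begin{proposition}\label{prop:round}
Let $m$ be sufficiently large and $\lambda=\lceil\log_2m\rceil+1$. Let
$X_1,\ldots,X_n$ be doubly stochastic $m\times m$ matrices with sum $(n/m)J$,
and let $\omega_1,\ldots,\omega_n$ be tests. Then one can compute in polynomial
time permutation matrices $Q_1,\ldots,Q_n$ such that the differences
$D_k=Q_k-X_k$ satisfy
\begin{equation}\label{eq:small}
\max_k\|D_k\|=O(\lambda^4),\qquad \max_k|\omega_k(D_k)|=O(\lambda^2),\qquad
\Bigl\|\sum_kD_k\Bigr\|=O(\lambda^4)
\end{equation}
with absolute constants.
\end{proposition}

The usual rounding along alternating cycles is not suitable here, because one
step may change many cells. Instead, each column will first choose only an
interval of rows. The errors made by the odd columns are absorbed inside the
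intervals of the even columns, and vice versa. Both corrections are linear, so
Lemma~\ref{lem:bf} can control their total effect.

\begin{proof}
Call a change $(D_1,\ldots,D_n)$ {\em small\/} if it satisfies~\eqref{eq:small}.
We reach the $Q_k$ by four small changes, each of which keeps all matrices
doubly stochastic.
\smallskip

{\bf A tree of intervals.}
The root is $[m]$. Every node $H$ with $|H|\ge2$ is an {\em inner\/} node. Its
children are the interval $H_0$ of its first $\lfloor|H|/2\rfloor$ elements and
the rest $H_1$. Thus $\theta_H=|H_0|/|H|$ lies in $[\frac13,\frac12]$, and nodes
of depth $d$ have size $\lfloor m/2^d\rfloor$ or $\lceil m/2^d\rceil$. Every
index lies in at most $\lambda$ nodes, and every interval $[b]$ is a disjoint
union of at most $\lambda$ nodes. We say that $a$ {\em cuts\/} $H$ if
$a,a+1\in H$.

Let $\one_H$ be the indicator vector of $H$, and put $\one=\one_{[m]}$ and
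$u_H=\one_H/|H|$. For a vector $v$ write $v(H)=\sum_{i\in H}v_i$. For inner
nodes define the Haar vectors and coefficients
\[
h_H=u_{H_0}-u_{H_1},\qquad \gamma_H(v)=v(H_0)-\theta_H\,v(H).
\]
Then $\gamma_H(h_G)$ equals 1 for $G=H$ and 0 otherwise. Summing the identity
$\gamma_H(v)h_H=v(H_0)u_{H_0}+v(H_1)u_{H_1}-v(H)u_H$ over all inner nodes gives
\begin{equation}\label{eq:haar}
v=\sum_H\gamma_H(v)\,h_H\qquad\text{whenever } v([m])=0.
\end{equation}
For a probability vector $v$ we have $|\gamma_H(v)|\le v(H)$, and hence
\begin{equation}\label{eq:weight}
\sum_H|\gamma_H(v)|\le\sum_Hv(H)\le\lambda.
\end{equation}
The sum of the first $a$ coordinates of $h_H$ lies in $[0,1]$, and it vanishes
unless $a$ cuts $H$. So \eqref{eq:haar} yields, for every matrix $D$ with zero
column sums,
\begin{equation}\label{eq:norm}
\|D\|\le\lambda^2\max_{H,I}|\gamma_H(D\one_I)|,
\end{equation}
where $H$ runs over the inner nodes and $I$ over all nodes.
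\smallskip

{\bf Step 1: Smoothing.}
Split the columns into consecutive pairs, with one final triple if $m$ is odd.
In each layer replace every column by the average of its pair or triple. Call
the resulting matrices $(\bar x^k_{ij})$. Their corner sums differ from the old
ones by at most 3. In every row, the odd columns and the even columns now each
carry mass at least $\frac13$.

Let $t=240\lambda$ and choose the integer $\delta\ge0$ with
$2t\le m/2^\delta<4t$. The nodes of depth at most $\delta$ are called
{\em homes}. Put $\varepsilon_d=2^dt/m$ for $0\le d<\delta$, and
$\varepsilon_\delta=1-\sum_{d<\delta}\varepsilon_d\in(\frac12,1]$. For a home
$H$ of depth $d$ set
\[
z_{kjH}=\varepsilon_d\sum_{i\in H}\bar x^k_{ij}.
\]
Then
\begin{equation}\label{eq:load}
\sum_Hz_{kjH}=1,\qquad \frac t2\le\sum_jz_{kjH}=\varepsilon_d|H|\le4t,
\end{equation}
and each parity class of columns contributes at least $t/6=40\lambda$ to the
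second sum.

Replace column $j$ of layer $k$ by $\sum_Hz_{kjH}u_H$. This moves mass only
inside homes. Since $a$ cuts at most $\lambda$ homes, the corner sum at $(a,b)$
changes by at most $4t\lambda$. Altogether we have multiplied all layers from
the left by one doubly stochastic matrix and from the right by another. So the
layers stay doubly stochastic and their sum stays $(n/m)J$. Hence the change in
Step~1 is small.
\smallskip

{\bf Step 2: Every column chooses a home.}
Throughout this step, column $j$ of layer $k$ has the form
\[
\sum_Hz_{kjH}\,v_{kjH},\qquad v_{kjH}=u_H+\tau_{kjH}\,h_H,
\]
with {\em tilts\/} $\tau_{kjH}\in[-\frac13,\frac13]$ that are initially zero.
Since $u_H+\tau h_H=(\theta_H+\tau)u_{H_0}+(1-\theta_H-\tau)u_{H_1}$, each
$v_{kjH}$ is a probability vector supported in $H$.

We make two passes. In the first, $A$ is the set of odd columns and $B$ the set
of even columns. In the second the roles are exchanged. A pass makes $z$
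integral on $A$, changes the tilts on $B$, and changes nothing else. It requires
that
\begin{equation}\label{eq:ready}
\text{all tilts on $B$ are zero}\quad\text{and}\quad
\mu_{kH}:=\sum_{j\in B}z_{kjH}\ge30\lambda
\end{equation}
for all $k$ and all homes $H$. This holds before the first pass.

Let $f_{kH}$ be the probability vector with coordinates $z_{kjH}/\mu_{kH}$ for
$j\in B$ and 0 for $j\in A$. Let $e_j$ be the $j$-th unit vector. For variables
$y_{kjH}$ with $j\in A$ define
\[
E_k=\sum_{j\in A}\sum_{H\text{ home}}(y_{kjH}-z_{kjH})\,v_{kjH}\,e_j^T,\qquad
F_k=-\sum_{H\text{ home}}\gamma_H(E_k\one)\,h_Hf_{kH}^T.
\]
Both matrices are linear in $y-z$. Apply Lemma~\ref{lem:bf}, with one group for
each pair $(k,j)$, to the following five families.
\begin{center}
\begin{tabular}{clll}
& form & for all & weight\\ \hline
(a) & $\sum_{j\in A}(y_{kjH}-z_{kjH})$ & $k$, homes $H$ & $1$\\
(b) & $\omega_k(E_k)$ & $k$ & $1$\\
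(c) & $\gamma_H(E_k\one)$ & $k$, homes $H$ & $\lambda$\\
(d) & $\gamma_H(E_k\one_I)$ & $k$, inner nodes $H$, nodes $I$ & $\lambda^2$\\
(e) & $\sum_k\gamma_H((E_k+F_k)\one_I)$ & inner nodes $H$, nodes $I$ &
$2\lambda^2$
\end{tabular}
\end{center}
To check the weights, fix a variable $y_{kjG}$ and put $v=v_{kjG}$. The variable
occurs once in (a), with coefficient 1, and once in (b), with coefficient
$\omega_k(ve_j^T)\in[-1,1]$. Its coefficients in (c), (d) and (e) are
\[
\gamma_H(v),\qquad \gamma_H(v)\,e_j(I),\qquad
\gamma_H(v)\bigl(e_j(I)-f_{kH}(I)\bigr),
\]
where $f_{kH}=0$ if $H$ is not a home. So the weights follow
from~\eqref{eq:weight}. We obtain a 0-1 vector $y$ for which every form has
absolute value at most ten times the weight of its family.

Add $E_k+F_k$ to layer $k$. The column sums of $E_k$ vanish because the group
sums are preserved, and those of $F_k$ vanish by definition. The vector
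$E_k\one$ has sum zero and is constant on each node of depth $\delta+1$. Hence
only homes occur in its expansion~\eqref{eq:haar}, and $F_k\one=-E_k\one$. Thus
all row and column sums are preserved.

Adding $E_k$ replaces $z$ by $y$ on $A$. Adding $F_k$ gives the columns in $B$
the tilts $-\gamma_H(E_k\one)/\mu_{kH}$. By (c) and \eqref{eq:ready} these have
absolute value at most $10\lambda/(30\lambda)=\frac13$, so the matrices stay
nonnegative. After the first pass the tilts of the odd columns are still zero,
and by (a) these columns contribute at least $40\lambda-10$ to each home. So
\eqref{eq:ready} also holds before the second pass.

From (c) we get $\|F_k\|\le10\lambda^2$, and (b) then gives
$|\omega_k(E_k+F_k)|\le10+10\lambda^2$. From (d), (e) and \eqref{eq:norm} we get
$\|E_k\|\le10\lambda^4$ and $\|\sum_k(E_k+F_k)\|\le20\lambda^4$. Hence the
change in each pass is small.
\smallskip

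{\bf Step 3: Every column descends to a row.}
Each column of each layer now has a single home and is supported in it. By
\eqref{eq:load} and (a), a node is the home of at most $4t+20$ columns of any
one layer.

We proceed in rounds $d=0,1,\ldots,\lambda-2$. Before round $d$, every column is
either a unit vector assigned to a leaf, or it is assigned to an inner node $H$
of depth at least $d$ and equals $\rho u_{H_0}+(1-\rho)u_{H_1}$ for some
$\rho\in[0,1]$. Before round 0 each column is assigned to its home.

The variables of round $d$ are the values $\rho$ of the columns assigned to
inner nodes of depth $d$. The columns of layer $k$ assigned to the same node $H$
form a group. Every other column of that layer has mass 0 or 1 in the rows
$H_0$, and these rows have total mass $|H_0|$. So the group sums are integers.
For each inner node $H$ of depth $d$ and each node $I$, take the form that adds
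up, over all layers, the variables of the columns $j\in I$ assigned to $H$. This
family has weight $\lambda$.

Round the variables by Lemma~\ref{lem:bf}. Each affected column becomes
$u_{H_0}$ or $u_{H_1}$, and we assign it to the corresponding child. It changes
by a multiple of $h_H$, and these multiples cancel within a group. So the layers
stay doubly stochastic. Since $a$ cuts at most one node of depth $d$, the corner
sum at $(a,b)$ of the sum of all layers changes by at most
$\lambda\cdot2\lambda$.

After the last round all layers are permutation matrices, and their sum has
changed by at most $2\lambda^3$ in norm. No column has left its home. Hence in a
single layer only the at most $(4t+20)\lambda$ columns whose home is cut by $a$
affect the corner sum at $(a,b)$, each by at most 1. So the change in Step~3 is
small as well.
\end{proof}

\subsection{From a small total error to a Latin square}

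\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p<n$, append $n-p$ copies of the doubly stochastic matrix
$(J-\sum_kX_k)/(n-p)$, with zero costs. So assume that $p=n$, and hence
$\sum_kX_k=J$. Let $\omega_k$ be the test with coefficients
$\omega^k_{ab}=w^k_{ab}/V_k$, or the zero test if $V_k=0$. By
Observation~\ref{obs:parts}, statement (ii) amounts to
$|\omega_k(P_k-X_k)|=O(\log^2n)$.

Let $\lambda=\lceil\log_2n\rceil+1$ and $\ell=K\lambda^2$, where $K$ is an
integer constant chosen below. The constants in the $O$-terms below do not
depend on $K$. We may assume that $n$ is large in terms of $K$, since for
bounded $n$ any Latin square will do.
\smallskip

{\bf The grid.}
Let $N=\lfloor n/(4\ell)\rfloor$. The {\em cut points\/}
\[
a_s=\bigl\lfloor(s-\tfrac12)\,n/N\bigr\rfloor\qquad(s\in[N])
\]
split $[n]$ into $N+1$ blocks whose lengths are at least $2\ell$ and at most
$O(\ell)$. Put $m_\alpha=m_\beta=N\ell$ and $m_\zeta=n-2N\ell$. All three
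numbers lie between $n/5$ and $n$. Define increasing maps
$\alpha,\beta:[N\ell]\to[n]$ by
\[
\alpha((s-1)\ell+r)=a_s-\ell+r,\qquad\beta((s-1)\ell+r)=a_s+r
\qquad(s\in[N],\ r\in[\ell]).
\]
Their images are disjoint. Let $\zeta:[m_\zeta]\to[n]$ list the remaining
indices in increasing order.

For $\eta\in\{\alpha,\beta,\zeta\}$ let $\eta^*(a)$ be the number of values of
$\eta$ in $[a]$, and put $\Delta_\eta(a)=\eta^*(a)-am_\eta/n$. Then
$\sum_\eta\Delta_\eta(a)=0$. Since $\alpha^*(a_s)=s\ell$ and
$\beta^*(a_s)=(s-1)\ell$, we have
\begin{equation}\label{eq:delta}
\Delta_\alpha(a_s)=\tfrac\ell2+O(1),\qquad
\Delta_\beta(a_s)=-\tfrac\ell2+O(1),\qquad\Delta_\zeta(a_s)=O(1).
\end{equation}
Every $a$ lies within $O(\ell)$ of a cut point, so $\Delta_\eta(a)=O(\ell)$ for
all $a$.
\smallskip

{\bf Permutations with twins.}
Extend $X_k[\cdot,\cdot]$ to real arguments by spreading the mass of each cell
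uniformly over its unit square. For $m\in\{m_\alpha,m_\zeta\}$ define an
$m\times m$ matrix and a test by
\[
X_k^{(m)}[a,b]=\frac mn\,X_k\Bigl[\frac{an}m,\frac{bn}m\Bigr],\qquad
\omega_k^{(m)}(D)=\sum_{a,b}\omega^k_{ab}\,
D\Bigl[\Bigl\lfloor\frac{am}n\Bigr\rfloor,\Bigl\lfloor\frac{bm}n\Bigr\rfloor\Bigr].
\]
The matrices $X_k^{(m)}$ are doubly stochastic and add up to $(n/m)J$. Let
$Q_k^{(m)}$ and $D_k^{(m)}$ be given by Proposition~\ref{prop:round}.

Let $R_k$ be the $n\times n$ permutation matrix with the entries
$(\eta(i),\eta(j))$, where $\eta\in\{\alpha,\beta,\zeta\}$ and $(i,j)$ is an
entry of $Q_k^{(m_\eta)}$. The same permutation is used for $\alpha$ and for
$\beta$. We call $(\alpha(i),\alpha(j))$ and $(\beta(i),\beta(j))$ a
{\em twin pair}. By construction
\begin{equation}\label{eq:R}
R_k[a,b]=\sum_\eta Q_k^{(m_\eta)}[\eta^*(a),\eta^*(b)].
\end{equation}
The Lipschitz property of corner sums and $\sum_\eta m_\eta=n$ give
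\[
R_k[a,b]=X_k[a,b]+\sum_\eta D_k^{(m_\eta)}
\Bigl[\Bigl\lfloor\frac{am_\eta}n\Bigr\rfloor,
\Bigl\lfloor\frac{bm_\eta}n\Bigr\rfloor\Bigr]+O(\ell).
\]
Therefore
\begin{equation}\label{eq:close}
\|R_k-X_k\|=O(\lambda^4+\ell),\qquad|\omega_k(R_k-X_k)|=O(\lambda^2+\ell).
\end{equation}

{\bf Removing the excess.}
Sum \eqref{eq:R} over $k$ and use the last bound in~\eqref{eq:small}. Since
$\sum_\eta\Delta_\eta=0$, the terms that are linear in $\Delta_\eta$ cancel, and
we get
\begin{align*}
\sum_kR_k[a,b]&=\sum_\eta\frac n{m_\eta}\,\eta^*(a)\,\eta^*(b)+O(\lambda^4)\\
&=ab+\sum_\eta\frac n{m_\eta}\,\Delta_\eta(a)\,\Delta_\eta(b)+O(\lambda^4).
\end{align*}
By \eqref{eq:delta}, the {\em excess\/} at a pair of cut points is the integer
\[
\xi_{ss'}:=\sum_kR_k[a_s,a_{s'}]-a_sa_{s'}
=\frac12\cdot\frac{n\ell^2}{m_\alpha}+O(\ell+\lambda^4).
\]

A twin pair {\em belongs to\/} $(s,s')$ if $\alpha(i)\le a_s<\beta(i)$ and
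$\alpha(j)\le a_{s'}<\beta(j)$. This means that $\lceil i/\ell\rceil=s$ and
$\lceil j/\ell\rceil=s'$. So each twin pair belongs to exactly one $(s,s')$, and
the pairs belonging to $(s,s')$ come from an $\ell\times\ell$ rectangle. By the
last bound in~\eqref{eq:small}, their number in all layers together is
\[
\frac{n\ell^2}{m_\alpha}+O(\lambda^4).
\]
We have $n\ell^2/m_\alpha\ge4K^2\lambda^4$, while the error terms are
$O(K\lambda^4)$. Hence we can fix $K$ such that every $\xi_{ss'}$ lies between
zero and the number of twin pairs belonging to $(s,s')$.

To {\em switch\/} a twin pair means to replace it by $(\alpha(i),\beta(j))$ and
$(\beta(i),\alpha(j))$. The layer remains a permutation matrix. Its corner sum
at $(a,b)$ drops by 1 if $\alpha(i)\le a<\beta(i)$ and
$\alpha(j)\le b<\beta(j)$, and is unchanged otherwise. For every $(s,s')$ switch
exactly $\xi_{ss'}$ of the twin pairs belonging to it, and call the resulting
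matrices $R'_k$. For each $a$ at most $\ell$ indices $i$ satisfy
$\alpha(i)\le a<\beta(i)$, so $\|R'_k-R_k\|\le\ell$.

Now $\sum_kR'_k[a,b]=ab$ whenever $a$ and $b$ are cut points. The same holds
trivially if $a$ or $b$ equals $0$ or $n$. So the $R'_k$ satisfy the hypothesis
of Lemma~\ref{lem:hilton}. The lemma yields a Latin square $(P_1,\ldots,P_n)$
such that $P_k$ and $R'_k$ have the same corner sums at all pairs of cut points.
Hence $\|P_k-R_k\|=O(\ell)$, and \eqref{eq:close} gives (i) and (ii).
\end{proof}

\subsection{Tightness of the bandwidth bound}

The following example shows that the band in Lemma~\ref{lem:band} cannot be
narrowed.

\begin{proposition}\label{prop:tight}
For every $p\ge2$ there is a layered Monge instance of the $p$-P3AP in which
every optimal solution has a filled cell with $j-i\ge2p-2$ and a filled cell
with $i-j\ge2p-2$.
\end{proposition}

\begin{proof}
Let $d=p-1$ and $n=6d$, and let $g(i)=\lceil i/d\rceil$ be the block of index
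$i$. For $k<p$ put $c_{ijk}=|g(i)-g(j)|$. Let $c_{ijp}$ count how many of the
three conditions
\[
g(i)\ge4\text{ and }g(j)\le3,\qquad g(i)\ge3\text{ and }g(j)=1,\qquad
g(i)\le4\text{ and }g(j)=6
\]
hold. Each condition describes a lower left or an upper right rectangle, so all
layers are Monge. Cost zero is attained by filling the diagonal blocks with the
first $d$ layers and letting the last layer map the row blocks $1,\ldots,6$ to
the column blocks $3,1,2,5,6,4$.

In every solution of cost zero the first $d$ layers fill the diagonal blocks
completely. By the first condition the last layer maps each half of $[n]$ to
itself. It must then map row block 3 onto column block 2, and hence row block 1
onto column block 3. Likewise it maps block 4 onto block 5, and hence block 6
onto block 4. The average of $j-i$ over its entries is $2d$ in the block $(1,3)$
and $-2d$ in the block $(6,4)$.
\end{proof}

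\section{An approximation algorithm for the $\mathbf p$-P3AP on layered Monge
arrays}\label{sec:algorithm}

Applying Theorem~\ref{thm:main} to an optimal fractional solution gives cost at
most $\LP+O(Mp\log^2n)$. We now use Lemma~\ref{lem:band} to remove $n$ from the
error bound and to make the running time linear in $n$. Only the mixed
differences near the diagonal will matter. Put
\[
U=\sum_{k=1}^p\ \sum_{|a-b|\le2p-2}w^k_{ab}.
\]
Since $U\le2pM$, the following result contains Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:linear}
On layered Monge arrays, a solution of the $p$-P3AP of cost at most
$\OPT+O(U\log^2p)$ can be computed in time linear in $n$ and polynomial in $p$
and in the encoding length of an entry.
\end{theorem}

\begin{proof}
Define $c'_{ijk}=c_{iik}+\sum w^k_{ab}$, where the sum runs over all $(a,b)$
with $|a-b|\le2p-2$ and with $i\le a\le b<j$ or $j\le b<a<i$. The array $C'$ has
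the same diagonals as $C$. Its mixed differences equal $w^k_{ab}$ for
$|a-b|\le2p-2$ and vanish elsewhere, so it is a layered Monge array. In a banded
solution $P_k[a,b]=\min\{a,b\}$ whenever $|a-b|\ge2p-2$. By \eqref{eq:parts},
banded solutions therefore have the same cost for $C$ and for $C'$. By
Lemma~\ref{lem:band} the two optimal values coincide. From now on all costs
refer to $C'$.

For $r\in[p]$ let $T_r$ be the set of all numbers $t=12ps$ with integer
$s\equiv r\pmod p$ and $6p\le t\le n-6p$. Cutting after each $t\in T_r$ splits
$[n]$ into segments of lengths between $p$ and $18p^2$. For each segment $S$,
solve the linear relaxation on $S\times S\times[p]$, round it by
Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:band}. The pieces form a banded
solution. The algorithm returns the cheapest of the $p$ solutions obtained in
this way. It treats $O(n)$ subarrays, each of which is set up and solved in time
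polynomial in $p$ and in the encoding length.

An entry $(i,j)$ {\em crosses\/} $t$ if exactly one of $i,j$ is at most $t$. Let
$\OPT_r$ be the minimum cost of a solution in which no entry crosses a point of
$T_r$. For fixed $r$ the variations of all layers of all subarrays add up to at
most $U$. So the $r$-th solution costs at most $\OPT_r+O(U\log^2p)$. It remains
to show that $\OPT_r\le\OPT+12U$ for some $r$.

Take a banded optimal solution and a point $t\in T_r$. Let
$W^-=\{t-6p+1,\ldots,t\}$, $W^+=\{t+1,\ldots,t+6p\}$ and $W_t=W^-\cup W^+$.
Every layer has at least $6p-2(2p-2)>2p$ entries in each of $W^-\times W^-$ and
$W^+\times W^+$. If a layer has an entry that crosses $t$, then it has entries
$(i,j)\in W^-\times W^+$ and $(i',j')\in W^+\times W^-$. Row $i$ and column $j'$
contain $p$ filled cells each. So the layer has an entry
$(x,y)\in W^-\times W^-$ for which $(i,y)$ and $(x,j')$ are empty. Similarly it
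has an entry $(x',y')\in W^+\times W^+$ for which $(i',y')$ and $(x',j)$ are
empty. Replace
\[
(i,j),\ (i',j'),\ (x,y),\ (x',y')\qquad\text{by}\qquad
(i,y),\ (x,j'),\ (i',y'),\ (x',j).
\]
The solution stays feasible, two crossing entries disappear, and the numbers of
entries in $W^-\times W^-$ and $W^+\times W^+$ grow. We can therefore repeat
this until no entry crosses $t$.

The total change of a layer is supported in $W_t\times W_t$ and has zero row and
column sums. Its corner sums thus vanish outside $W_t\times W_t$, and they have
absolute value at most $12p$ inside. By Observation~\ref{obs:parts} the cost
grows by at most $12p$ times the sum of the mixed differences of $C'$ in
$W_t\times W_t\times[p]$. The sets $W_t$ with $t\in T_1\cup\cdots\cup T_p$ are
pairwise disjoint. Hence the modifications do not interfere, and
$\sum_r(\OPT_r-\OPT)\le12pU$. The claim follows by averaging over $r$.
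\end{proof}

The algorithm is accurate for large $p$, while the dynamic program
of~\cite{CKW14} is fast for small $p$. If the mixed differences are of
comparable size, the two combine to an approximation scheme for all $p$.

\begin{corollary}
Fix $\rho\ge1$ and $\varepsilon>0$. Consider nonnegative layered Monge arrays
whose mixed differences with $|a-b|\le2p-2$ lie in $[w,\rho w]$ for some $w>0$.
On these arrays the $p$-P3AP can be approximated within a factor
$1+\varepsilon$ in the time bound of Theorem~\ref{thm:linear}.
\end{corollary}

\begin{proof}
Formula \eqref{eq:parts} for the costs $(i-j)^2$ shows that
$\sum_{a,b}(\min\{a,b\}-P[a,b])$ is half the sum of $(i-j)^2$ over the entries
of $P$. The $p$ filled cells of a row contribute at least $(p^3-p)/12$ to the
sums of $(i-j)^2$. Applying \eqref{eq:parts} to $C$ and a banded optimal
solution gives $\OPT\ge wn(p^3-p)/24$. Since $U\le4\rho wnp^2$,
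Theorem~\ref{thm:linear} achieves the ratio $1+O(\rho\log^2p/p)$. If this bound
exceeds $1+\varepsilon$, then $p$ is bounded in terms of $\rho/\varepsilon$, and
we use the exact algorithm of~\cite{CKW14}.
\end{proof}

Theorem~\ref{thm:main} controls every layer separately. It therefore also
applies to the egalitarian objective, which is hard to approximate on general
arrays~\cite{KRS25}.

\begin{corollary}
On layered Monge arrays of range $M$, the objective
$\max_k\langle C_k,P_k\rangle$ can be minimized in polynomial time up to an
additive error of $O(M\log^2n)$.
\end{corollary}

\begin{proof}
Minimize $\max_k\langle C_k,X_k\rangle$ subject to \eqref{lp:1}--\eqref{lp:2} by
linear programming, and apply Theorem~\ref{thm:main}(ii).
\end{proof}

Two questions remain open. The first is the correct power of the logarithm in
Theorem~\ref{thm:main}. The second is whether a polylogarithmic error can be
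achieved in the planes of all three coordinate directions at once.

\end{document}
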